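# Near-Optimal Sensor Selection for Event Detection in Walk-Summable Gaussian Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $p$ out of $n$ sensors for deciding between two Gaussian hypotheses that differ in both mean and covariance. We assume only that both hypotheses are walk-summable, with no condition on their graphs, condition numbers or means. We give a polynomial-time algorithm that selects $O(p^2\log(1/\varepsilon))$ sensors and retains a fraction $1-\varepsilon$ of the best $p$-sensor Chernoff distance, or Kullback-Leibler distance. With $O(p^2/\varepsilon^2)$ sensors, it finds one selection whose ROC curve is within $\varepsilon$ of the envelope of all $p$-sensor selections. The order $p^2$ is optimal for both distances: under the Strongish Planted Clique Hypothesis, $o(p^2)$ sensors selected in polynomial time cannot retain any constant fraction. With exactly $p$ sensors, the two criteria separate. The best approximation ratio for the Kullback-Leibler distance is $\Theta(p)$ under the same hypothesis, while the Chernoff distance is NP-hard to approximate even within $2^n$.

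**Keywords:** sensor selection, event detection, Chernoff distance, Kullback-Leibler distance, walk-summability, approximation algorithms

## I. Introduction

A sensor network can usually afford to activate only a few of its nodes. When the readings are correlated, the value of a node depends on which other nodes are active, and a group can be informative although none of its members is.

**Problem statement.** The vector of $n$ readings has distribution $\mathcal N(m_i,S_i)$ under hypothesis $H_i$, $i=0,1$. Bajović, Sinopoli and Xavier [1] proposed selecting the $p$ readings that maximize the Kullback-Leibler (KL) or the Chernoff distance between the hypotheses. They proved that both problems are NP-hard and that neither criterion is submodular. Their algorithms perform well in experiments but have no guarantee. We ask: *How many sensors must an efficient algorithm select to detect as well as the best $p$ sensors?*

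**Contributions.** We answer this question, up to constant factors, for walk-summable fields. This class contains all Gaussian free fields, all attractive (totally positive) models and all tree models, with or without independent sensor noise. It also contains the NP-hard instances and the counterexample to submodularity in [1].

For any fixed accuracy and either distance, $O(p^2)$ sensors suffice (Theorem 1), and fewer do not under a planted clique hypothesis (Theorem 3). The same algorithm gives a guarantee on the exact error probabilities, for all priors at once (Theorem 2). Some structural assumption is necessary: for arbitrary covariances, no number of sensors depending only on $p$ is enough.

The main difficulty is the Chernoff distance. It involves the matrix $sS_0+(1-s)S_1$, which need not be walk-summable. Nearly all the information can then lie in a cycle of $p$ sensors and be invisible to any $p-1$ of them, so greedy selection in blocks of bounded size fails. We show that such cycles are short proofs of infeasibility for a system with two variables per inequality, and that short proofs can be found efficiently. A second argument shows that the information in the covariances is always visible in groups of four sensors, uniformly in $s$.

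**Review of existing work on sensor selection.** Correlated readings have been treated through submodular surrogates for detection [2] and convex relaxations for estimation [3]. When $S_0=S_1$, the problem is subset selection for regression. There the general guarantees depend on the smallest eigenvalue [4] or the condition number [5], and [6] gives a conditional lower bound on the latter dependence. Reference [7] minimizes prediction variance in free fields and in models of bounded treewidth. Reference [8] uses electrical arguments to learn walk-summable models without condition number bounds. We know of no earlier guarantee for detection between two such fields that is free of their condition numbers.

We use two classical ideas. Lemma 4 is a form of Foster's identity for electrical networks [11]. Lemma 6 is a length-bounded version of the loop method of Shostak [12] and Aspvall and Shiloach [13], with the variable doubling used in [14].

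**Paper organization.** Section II gives the model and the results. Section III presents the algorithm. Section IV treats error probabilities. Section V covers signal-plus-noise models and uncertain means. Section VI concludes, and the Appendix proves the lower bounds.

## II. Problem model: Formulation of the sensor selection problem

### A. Problem model

The inputs $m=m_1-m_0$, $S_0\succ0$ and $S_1\succ0$ are rational. For $J\subseteq[n]$, $m_J$ denotes a subvector and $S[J]$ a principal submatrix.

**Walk-summability.** We call a covariance $S\succ0$ *walk-summable* if $z^\top S^{-1}z$ is a sum of squares of linear forms, each involving at most two coordinates of $z$. Equivalently, $S^{-1}$ is diagonally dominant after a positive diagonal rescaling [10]. This is the class of [9] together with its boundary. Our algorithms do not need to know the sum of squares.

### B. Formulation of the optimization problem

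**Optimality criteria.** Let $f_0,f_1$ be the densities of the readings in $J$. For $0<s<1$, put $t=1-s$ and $S_s=sS_0+tS_1$. The Chernoff function and the Chernoff distance are

$$c_s(J)=-\log\int f_1^sf_0^{t},\qquad D_{\rm C}(J)=\max_{s\in[0,1]}c_s(J).$$

The function $c_s$ is concave and nonnegative in $s$. Its normalization $D_s=c_s/(st)$ satisfies

$$2D_s(J)=M(J)+V(J),\qquad M(J)=m_J^\top S_s[J]^{-1}m_J,\qquad V(J)=\sum_i\phi_s(\lambda_i).$$

Here the $\lambda_i$ are the eigenvalues of $S_0[J]^{-1}S_1[J]$, and

$$\phi_s(\lambda)=\frac{\log(s+t\lambda)-t\log\lambda}{st}.$$

We call $M$ the *mean term* and $V$ the *covariance term*. Both are nondecreasing in $J$, by (4) and (5) below. They extend continuously to the endpoints $s=1$ and $s=0$, where $D_s$ equals $D_{\rm KL}(f_1\|f_0)$ and $D_{\rm KL}(f_0\|f_1)$, respectively. At these endpoints the matrix in $M$ is $S_0$ and $S_1$, respectively.

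**Main results.** Throughout, $K$ ranges over sets of at most $p$ sensors.

**Theorem 1.** *Let $S_0,S_1$ be walk-summable, let $q\ge7p$, and put*

$$\theta=1-\exp\Big(-\frac{q-6p}{50p^2}\Big).$$

1. *For rational $s\in[0,1]$, Algorithm 1 finds in polynomial time a set $J$ with $|J|\le q$ and $D_s(J)\ge\theta\max_KD_s(K)$.*
2. *For $\eta\in(0,1)$, a set $J$ with $|J|\le q$ and $D_{\rm C}(J)\ge(1-\eta)\,\theta\max_KD_{\rm C}(K)$ can be found in time polynomial in the input size and $1/\eta$.*
3. *For either KL distance, a set of at most $p$ sensors retaining a fraction $1/(40p)$ of the optimum can be found in polynomial time.*

Thus $q\ge50p^2\log(1/\varepsilon)+7p$ gives $\theta\ge1-\varepsilon$, and $q=7p$ gives $\theta\ge1/(51p)$.

Let $P_\pi(J)$ be the Bayes probability of error from the readings in $J$ under the prior $\pi$.

**Theorem 2.** *Let $S_0,S_1$ be walk-summable and $\varepsilon\in(0,1)$. With $s=1/2$ and $q=\lceil13p^2/\varepsilon^2\rceil+6p$, Algorithm 1 returns a set $J$ such that*

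$$P_\pi(J)\le P_\pi(K)+\varepsilon\qquad\text{for every }\pi\text{ and every }K.$$

*Consequently, if a test on some $p$ sensors has false alarm and miss probabilities $(\alpha,\beta)$, then a test on $J$ has these probabilities at most $(\alpha+\varepsilon,\beta+\varepsilon)$.*

The Strongish Planted Clique Hypothesis (SPCH) [16] states that, for some $\delta\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm detects a planted clique of size $\lceil n^\delta\rceil$ in $G(n,1/2)$. ETH denotes the Exponential Time Hypothesis.

**Theorem 3.** *In parts 1 and 3, the criterion is $D_{\rm C}$ or any fixed $D_s$.*

1. *Under SPCH, no polynomial-time algorithm retains a constant fraction of the $p$-sensor optimum with $o(p^2)$ sensors, and none has approximation ratio $o(p)$ with $p$ sensors. This holds even if $m=0$, $S_0=I$ and $S_1$ is walk-summable.*
2. *With at most $p$ sensors, $\max_KD_{\rm C}(K)$ is NP-hard to approximate within $2^n$, even if both fields are attractive.*
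3. *Let $g$ be any computable function. Under ETH, no polynomial-time algorithm retains a fraction $2^{-n}$ of the optimum with $g(p)$ sensors for arbitrary $S_0=S_1$.*

## III. Sensor selection algorithm

**Algorithm methodology and structure.** The algorithm enlarges a set $J$ in steps. The *Covariance phase* proposes groups of at most four sensors. The *Mean phase* proposes one group of at most $6p$ sensors. The *Selection phase* adds the group with the largest gain per sensor. Both analyses use the next lemma. A vector is *2-sparse* if it has one or two nonzero entries.

**Lemma 4.** *Let $A$ be a walk-summable $k\times k$ covariance. Its principal submatrices and Schur complements are walk-summable. Moreover,*

$$A^{-1}=\sum_e\kappa_eb_eb_e^\top,\qquad b_e^\top Ab_e=1,\qquad\kappa_e>0,\qquad\sum_e\kappa_e=k,\tag{1}$$

*with 2-sparse vectors $b_e$. Hence, with maxima over 2-sparse $b$, for all $z$, $Y\succeq0$ and $X\succ0$,*

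$$\begin{aligned}z^\top A^{-1}z&\le k\max_{|I|\le2}z_I^\top A[I]^{-1}z_I,\\ \operatorname{tr}(A^{-1}Y)&\le k\max_b\frac{b^\top Yb}{b^\top Ab},\\ \log\det(A^{-1}X)&\le k\max_b\log\frac{b^\top Xb}{b^\top Ab}.\end{aligned}\tag{2}$$

*Proof.* Taking a Schur complement of $A$ amounts to setting some variables to zero in $z^\top A^{-1}z$, which preserves the required form. Deleting coordinate $i$ of $A$ amounts to minimizing over $z_i$. Write the terms containing $z_i$ as $(\alpha_ez_i-\ell_e)^2$, where each $\ell_e$ is a multiple of one other coordinate. By Lagrange's identity,

$$\min_{z_i}\sum_e(\alpha_ez_i-\ell_e)^2=\frac{\sum_{e<e'}(\alpha_e\ell_{e'}-\alpha_{e'}\ell_e)^2}{\sum_e\alpha_e^2},$$

which again has the required form.

Normalizing the linear forms gives (1), since $\sum_e\kappa_e=\operatorname{tr}(A^{-1}A)=k$. The first bound in (2) follows from (1) and Cauchy-Schwarz. The second follows directly from (1). The third follows from the second and the arithmetic-geometric mean inequality. ∎

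### A. Covariance phase

Put $y=\log\lambda$. As a function of $y$, $\phi_s$ vanishes at $0$ together with its derivative. Its second derivative is $e^y/(s+te^y)^2$, which lies in $[e^{-|y|},e^{|y|}]$. Therefore

$$e^{-|y|}-1+|y|\ \le\ \phi_s(\lambda)\ \le\ e^{|y|}-1-|y|\ \le\ \lambda+\lambda^{-1}-2.\tag{3}$$

We record two consequences.

- **(F1)** We always have $|y|\le1+\phi_s(\lambda)$.
- **(F2)** If $\phi_s(\lambda)\le1/e$, then $|y|\le1$ and $\lambda+\lambda^{-1}-2\le3\phi_s(\lambda)$.

For (F2), note that on $|y|\le1$ the left side of (3) is at least $y^2/e$ and the right side is at most $1.09y^2$.

Fix $J$. Let $A_0,A_1,X$ be the Schur complements of the $J$ block in $S_0,S_1,S_s$, and put $\bar A=sA_0+tA_1$. Completing the square gives $X=\bar A+st\,\Omega$, where

$$\Omega=\Gamma^\top\big(tS_0[J]^{-1}+sS_1[J]^{-1}\big)^{-1}\Gamma\succeq0,\qquad\Gamma=S_1[J]^{-1}(S_1)_{J,J^c}-S_0[J]^{-1}(S_0)_{J,J^c}.$$

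For $T\subseteq J^c$, the gain $G(T)=V(J\cup T)-V(J)$ is

$$G(T)=\frac{\log\det X[T]-s\log\det A_0[T]-t\log\det A_1[T]}{st}=G_1(T)+G_2(T).\tag{4}$$

The two parts are nonnegative:

$$G_1(T)=\frac{\log\det\big(I+st\,\bar A[T]^{-1}\Omega[T]\big)}{st},\qquad G_2(T)=\sum_i\phi_s\big(\lambda_i(A_0[T]^{-1}A_1[T])\big).$$

**Lemma 5.** *For all $s\in[0,1]$, $J$ and $K$,*

$$V(J\cup K)-V(J)\le4p^2\gamma,\qquad\text{where }\gamma=\max_{T\subseteq J^c,\ |T|\le4}G(T).$$

*Proof.* By continuity and the symmetry between the hypotheses, assume $1/2\le s<1$. Replace $K$ by $K\setminus J$, put $k=|K|$, and restrict all matrices to $K$. By Lemma 4, $A_0$ and $A_1$ are walk-summable. The claim is trivial for $k\le4$, so let $k\ge5$.

For a 2-sparse $b$, write $a_0,a_1,\bar a,w,x$ for the values at $b$ of the quadratic forms $A_0,A_1,\bar A,\Omega,X$. The ratios $a_1/a_0$ and $w/\bar a$ lie between the extreme generalized eigenvalues on the support of $b$. Also, $\phi_s$ decreases on $(0,1]$ and increases on $[1,\infty)$. Hence

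$$\frac{\log x-s\log a_0-t\log a_1}{st}=\frac{\log(1+st\,w/\bar a)}{st}+\phi_s(a_1/a_0)\le\gamma.\tag{$*$}$$

*Case $\gamma\ge1/e$.* By (F1) and $(*)$, we have $|\log(a_1/a_0)|\le1+\gamma$ and $\log(x/a_0)\le st\gamma+t(1+\gamma)$. Apply the last bound of (2) to both terms of

$$st\,G(K)=\log\det(A_0^{-1}X)+t\log\det(A_1^{-1}A_0).$$

This gives

$$G(K)\le k\Big(\gamma+\frac{2(1+\gamma)}s\Big)\le k(5\gamma+4)\le16k\gamma\le4k^2\gamma.$$

*Case $\gamma<1/e$.* Put $H=A_1-A_0$. Expand $A_0^{-1}$ and $A_1^{-1}$ as in (1), with terms $(\kappa_e,b_e)$ and $(\kappa'_f,b'_f)$. By (3),

$$G_2(K)\le\sum_i(\lambda_i+\lambda_i^{-1}-2)=\operatorname{tr}(A_0^{-1}HA_1^{-1}H)=\sum_{e,f}\kappa_e\kappa'_f\,(b_e^\top Hb'_f)^2.$$

The vectors $b_e$ and $b'_f$ are supported on a common set $T$ with $|T|\le4$. By their normalization and (F2),

$$(b_e^\top Hb'_f)^2\le\big\|A_0[T]^{-1/2}H[T]A_1[T]^{-1/2}\big\|_F^2\le3G_2(T)\le3\gamma.$$

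Thus $G_2(K)\le3k^2\gamma$.

Next, $(*)$ gives $w/\bar a\le(e^{st\gamma}-1)/(st)\le1.05\gamma$. By (F2) and $t\le1/2$, we have $\bar a/a_0\le(1+e)/2$. So $w/a_0\le2\gamma$. Since $\bar A\succeq A_0/2$, the second bound of (2) yields

$$G_1(K)\le\operatorname{tr}(\bar A^{-1}\Omega)\le2\operatorname{tr}(A_0^{-1}\Omega)\le4k\gamma.$$

Adding the two parts gives $G(K)\le(3k^2+4k)\gamma\le4k^2\gamma$. ∎

### B. Mean phase

*1) Short infeasible subsystems.* Consider rational linear inequalities in unknowns $u_1,\dots,u_n$. Each inequality is attached either to one index, and contains no other unknown, or to two indices, and contains exactly those two unknowns. Let $\mathcal L(T)$ be the subsystem of inequalities whose indices lie in $T$.

**Lemma 6.** *There is a polynomial-time procedure that either fails or returns a set $T$ with $|T|\le6p$ and $\mathcal L(T)$ infeasible. It does not fail if $\mathcal L(K)$ is infeasible for some $|K|\le p$.*

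*Proof.* Every inequality can be written as $\sigma'u_j\le\alpha\sigma u_i+\beta$, with signs $\sigma,\sigma'$, $\alpha>0$, and possibly $i=j$. Introduce variables $y_{i,+}$ and $y_{i,-}$, and replace the inequality by

$$y_{j,\sigma'}\le\alpha y_{i,\sigma}+\beta,\qquad y_{i,-\sigma}\le(y_{j,-\sigma'}+\beta)/\alpha.$$

A solution $u$ gives a solution $y_{i,\pm}=\pm u_i$. Conversely, a solution $y$ gives a solution $u_i=(y_{i,+}-y_{i,-})/2$. This holds for each subsystem $\mathcal L(T)$.

View each new inequality as an arc from its right-hand variable to its left-hand variable, labeled by an increasing affine map. A walk $W$ from node $a$ to node $b$ composes to a map $F_W$, and its arcs imply $y_b\le F_W(y_a)$. Call a walk *short* if it has at most $2p$ arcs, and define

$$I_a=\{\xi\in\mathbb R:\ \xi\le F_W(\xi)\text{ for every short closed walk }W\text{ at }a\}.$$

This set is either empty or a closed interval with endpoints $l_a\le h_a$, possibly infinite.

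Given $\xi$, the Bellman-Ford recursion minimizes $F_W(\xi)$ over short walks between two given nodes, because the maps are increasing. This is a polynomial-time separation oracle for $I_a$, whose defining inequalities have polynomial bit length. By the equivalence of separation and optimization [15, Ch. 6], we can compute each finite endpoint together with a walk that enforces it. If $I_a$ is empty, we instead obtain at most two walks that are inconsistent.

The procedure makes two tests:

- (i) Is some $I_a$ empty?
- (ii) Are there finite $h_a,l_b$ and a short walk $P$ from $a$ to $b$ with $F_P(h_a)<l_b$?

A positive answer gives at most three short walks whose arcs are jointly infeasible. They visit at most $6p$ nodes, and we return the indices of these nodes.

Suppose both answers are negative. We construct a solution on the at most $2p$ nodes belonging to any given $K$. All paths below lie in these nodes, and the empty path is allowed.

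Put $\xi_a=h_a$ if $h_a$ is finite, and take $\xi_a$ very large otherwise. Then $F_P(\xi_a)\ge l_b$ for every simple path $P$ from $a$ to $b$. This follows from (ii) when $h_a$ is finite, and from the positivity of the slopes when it is not. Define $y_b$ as the minimum of $F_P(\xi_a)$ over all $a$ and all simple paths $P$ from $a$ to $b$.

Take an arc $e$ from $b$ to $c$, and let $P$ attain $y_b$. If $Pe$ is simple, then $F_e(y_b)\ge y_c$ by definition. Otherwise, $Pe$ is a simple path $P'$ to $c$ followed by a simple cycle $Z$ at $c$. Put $\zeta=F_{P'}(\xi_a)$, so that $\zeta\ge\max(y_c,l_c)$ and $F_e(y_b)=F_Z(\zeta)$.

- If $\zeta\le h_c$, then $\zeta\in I_c$, so $F_Z(\zeta)\ge\zeta\ge y_c$.
- If $\zeta>h_c$, then $F_Z(\zeta)\ge F_Z(h_c)\ge h_c=\xi_c\ge y_c$.

Thus every arc is satisfied, and $\mathcal L(K)$ is feasible. ∎

*2) Reduction of the mean term.* The matrix $S_s$ is a sum of two walk-summable covariances. At the endpoints of $s$, we split it into equal halves.

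**Lemma 7.** *Let $S=S'+S''$ with given walk-summable $S',S''$, and let $M(J)=m_J^\top S[J]^{-1}m_J$. Given $J$, put*

$$\Delta_M=\max_K\,[M(J\cup K)-M(J)].$$

*In polynomial time, we can find $T\subseteq J^c$ with $|T|\le6p$ and $M(J\cup T)-M(J)\ge\Delta_M/(5p)$.*

*Proof.* Let $\mathcal E(u,v)=u^\top(S')^{-1}u+v^\top(S'')^{-1}v$ for $u,v\in\mathbb R^n$. Then

$$M(J)=\min\{\mathcal E(u,v):\ u_J+v_J=m_J\}.\tag{5}$$

Let $(u^\circ,v^\circ)$ be the minimizer and $r=m-u^\circ-v^\circ$. The minimizer is $\mathcal E$-orthogonal to the subspace $u_J+v_J=0$. Hence, for $T\subseteq J^c$,

$$M(J\cup T)-M(J)=\min\{\mathcal E(u,v):\ u_J+v_J=0,\ \ u_T+v_T=r_T\}.\tag{6}$$

Parametrize that subspace by $z=(u,v_{J^c})$, substituting $v_j=-u_j$ for $j\in J$. After the substitution, each square in $\mathcal E$ still involves at most two coordinates of $z$. So $\mathcal E=z^\top\Psi^{-1}z$, where $\Psi$ is a computable walk-summable covariance. In other words, the two latent fields remain jointly walk-summable after conditioning, although their sum need not be.

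Each sensor $i\notin J$ owns two coordinates of $z$, namely $u_i$ and $v_i$. For distinct owned coordinates $a,b$, choose positive rationals $\sigma_a$ and $\sigma_{b|a}$ whose squares are between $1$ and $1.1$ times $\Psi_{aa}$ and $\Psi_{bb}-\Psi_{ab}^2/\Psi_{aa}$, respectively. For $\tau>0$, impose

$$|z_a|\le\tau\sigma_a,\qquad\Big|z_b-\frac{\Psi_{ab}}{\Psi_{aa}}z_a\Big|\le\tau\sigma_{b|a}.\tag{7}$$

Attach each inequality to the owners of the coordinates that occur in it with nonzero coefficient. Then substitute $v_i=r_i-u_i$. The result is a system $\mathcal L_\tau$ of the kind treated in Lemma 6. We use the identity

$$z_I^\top\Psi[I]^{-1}z_I=\frac{z_a^2}{\Psi_{aa}}+\frac{(z_b-\Psi_{ab}z_a/\Psi_{aa})^2}{\Psi_{bb}-\Psi_{ab}^2/\Psi_{aa}},\qquad I=\{a,b\}.\tag{8}$$

*If $\mathcal L_\tau(T)$ is infeasible, the gain of $T$ exceeds $\tau^2$.* Otherwise, the minimizer in (6) has $z^\top\Psi^{-1}z\le\tau^2$. Then (8) is at most $\tau^2$ for every pair, so this minimizer solves $\mathcal L_\tau(T)$.

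*If $\mathcal L_\tau(K\setminus J)$ is feasible, the gain of $K$ is at most $4.4p\tau^2$.* A solution assigns values to the set $U$ of at most $2p$ coordinates owned by $K\setminus J$. For every pair in $U$, (8) is at most $2.2\tau^2$. Lemma 4 applied to $\Psi[U]$ gives $z_U^\top\Psi[U]^{-1}z_U\le4.4p\tau^2$. The extension of $z_U$ that minimizes $\mathcal E$ has exactly this value and is feasible in (6).

Now run Lemma 6 for decreasing $\tau=(21/20)^j$, starting with $\tau^2\ge M([n])$. By the first claim, the first run fails. Return the set $T$ from the first successful run. The preceding run failed, so the second claim gives

$$\Delta_M\le4.4p\,(21/20)^2\tau^2\le5p\,[M(J\cup T)-M(J)].$$

A positive $\Delta_M$ is a rational of polynomial bit length. So if polynomially many runs all fail, then $\Delta_M=0$, and we return $T=\emptyset$. ∎

### C. Selection phase

> **Algorithm 1** (input $m,S_0,S_1,s,p,q$)
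>
> 1. Set $J=\emptyset$.
> 2. While $|J|\le q-6p$:
>    - *Covariance phase:* list all nonempty $T\subseteq J^c$ with $|T|\le4$.
>    - *Mean phase:* add the set from Lemma 7 to the list, if it is nonempty.
>    - *Selection phase:* if no listed set increases $D_s$, stop. Otherwise, add to $J$ a listed set whose gain per sensor is at least $0.98$ times the largest.
> 3. Return $J$.

*Proof of Theorem 1.* Let $\Delta(J)=\max_K[D_s(J\cup K)-D_s(J)]$, and let $\nu$ be the largest gain per sensor in the list. Both $M$ and $V$ are monotone, so Lemmas 7 and 5 give

$$\Delta(J)\le5p\cdot6p\,\nu+4p^2\cdot4\nu=46p^2\nu.$$

The chosen set therefore satisfies

$$D_s(J\cup T)-D_s(J)\ge\frac{|T|}{50p^2}\,\Delta(J).\tag{9}$$

Since $\Delta(J)\ge\max_KD_s(K)-D_s(J)$, each step multiplies a positive gap to the optimum by at most $\exp(-|T|/(50p^2))$. The algorithm ends either with $\Delta(J)=0$ or with $q-6p<|J|\le q$. This proves part 1.

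For part 2, put $N=\lceil2/\eta\rceil$ and run the algorithm for all multiples $s$ of $1/(2N)$. Let $(K,s^\star)$ attain the optimal Chernoff distance. Some grid point has the form $s=(1-1/N)s^\star+\xi/N$ with $\xi\in[1/2,1]$. Concavity and nonnegativity give $c_s(K)\ge(1-1/N)D_{\rm C}(K)$. Output the run with the largest $c_s(J)$, determined up to a factor $1-1/N$.

For part 3, the matrix in $M$ is itself walk-summable. The gain of $K$ in $M$ is $r^\top A^{-1}r$, where $A$ is the conditional covariance on $K\setminus J$ and $r$ is the residual mean. By (2), some pair gains at least a fraction $1/p$ of this. With Lemma 5, some set of at most four sensors gains at least $\Delta(J)/(5p^2)$.

For $p\ge4$, take $\lfloor p/4\rfloor\ge p/7$ such greedy steps, each within a factor $0.98$ of the best. They retain a fraction $1-e^{-0.98/(35p)}\ge1/(40p)$ of the optimum. For $p<4$, use exhaustive search. ∎

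### D. Complexity

There are at most $n$ iterations. Each evaluates $O(n^4)$ small determinants and applies Lemma 6 polynomially many times, on graphs with at most $2n$ nodes and $O(n^2)$ arcs. All matrices are recomputed from the input, so their bit lengths stay polynomial.

Logarithms are needed only to polynomially many bits. Indeed, (F2) and concavity of the logarithm give, with all matrices restricted to $T$,

$$G_2\ge\tfrac13\min\{1,\operatorname{tr}(A_0^{-1}HA_1^{-1}H)\},\qquad G_1\ge\log\big(1+\operatorname{tr}(\bar A^{-1}\Omega)\big).$$

Both traces are rationals of polynomial bit length, and a gain in $V$ vanishes exactly when both do. Hence every nonzero gain is at least $2^{-\mathrm{poly}}$.

## IV. Guarantees for the error probabilities

*Proof of Theorem 2.* Write $c=c_{1/2}$ and $\delta(J)=\max_K[c(J\cup K)-c(J)]$. Fix $J$ and $K$, and let $f_0,f_1$ be the densities of $x_J$. Let $\varrho(x_J)$ be the Hellinger affinity of the two conditional laws of $x_{K\setminus J}$. Their total variation distance is at most $\sqrt{2(1-\varrho)}$. Also,

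$$\int\sqrt{f_0f_1}=e^{-c(J)},\qquad\int\sqrt{f_0f_1}\,\varrho=e^{-c(J\cup K)}.$$

The Bayes error is the integral of the smaller of the two prior-weighted densities. Using $\min(ag_0,bg_1)\ge\min(a,b)\min(g_0,g_1)$ and then Cauchy-Schwarz,

$$\begin{aligned}P_\pi(J)-P_\pi(J\cup K)&\le\int\min(\pi_0f_0,\pi_1f_1)\sqrt{2(1-\varrho)}\\&\le\frac12\int\sqrt{f_0f_1}\sqrt{2(1-\varrho)}\ \le\ e^{-c(J)}\sqrt{\frac{1-e^{-\delta(J)}}2}.\end{aligned}\tag{10}$$

Bayes errors do not increase when sensors are added. It therefore suffices to show that the last expression in (10) is at most $\varepsilon$ at some iterate. This is clear if the algorithm stops with $\delta(J)=0$.

Otherwise, suppose that the expression exceeds $\varepsilon$ at every step. Put $\vartheta=|T|/(50p^2)$, so that $2\vartheta\le1$. By (9), the step decreases $e^{-2c(J)}$ by at least

$$e^{-2c(J)}\big(1-e^{-2\vartheta\delta(J)}\big)\ge2\vartheta\,e^{-2c(J)}\big(1-e^{-\delta(J)}\big)>4\vartheta\varepsilon^2.$$

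The final set has more than $13p^2/\varepsilon^2$ sensors, so the total decrease exceeds $52/50$. This is impossible, because $e^{-2c}$ starts at $1$ and stays positive.

For the last claim, consider the pairs that are componentwise at least the error probabilities of some test on $J$. They form a closed convex set. If $(\alpha+\varepsilon,\beta+\varepsilon)$ were outside it, a separating line would give a prior with $P_\pi(J)>\pi_0\alpha+\pi_1\beta+\varepsilon\ge P_\pi(K)+\varepsilon$. ∎

## V. Sensor selection algorithm: Two extensions

### A. Random signals in correlated noise

If the event adds an independent random signal to the noise, $S_1$ need not be walk-summable.

**Corollary 8.** *Let $S_0$ be walk-summable and $S_1=S_0+\Sigma$ with $\Sigma\succeq0$. Part 1 of Theorem 1 holds for $s\in[1/2,1]$, with $70$ in place of $50$, in each of these cases:*

- *$s=1$;*
- *$m=0$;*
- *$\Sigma$ is walk-summable.*

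*In the last two cases, part 2 holds with the same change, and Theorem 2 holds with $18$ in place of $13$.*

*Proof.* Schur complements are monotone, so $A_1\succeq A_0$. The proof of Lemma 5 used walk-summability of $A_1$ twice. In the first case, the term $\log\det(A_1^{-1}A_0)$ is now nonpositive and can be dropped. In the second case, use

$$\operatorname{tr}(A_0^{-1}HA_1^{-1}H)\le\operatorname{tr}(A_0^{-1}HA_0^{-1}H),$$

and expand both factors $A_0^{-1}$ by (1). Each squared coefficient is at most $\sum_i(\lambda_i-1)^2\le3e\gamma$, with eigenvalues taken on at most four sensors. So Lemma 5 holds with $9p^2$ in place of $4p^2$.

Lemma 7 applies to $S_s=S_0+t\Sigma$ in the first and third cases, and is not needed in the second. Thus $46$ becomes $66$ in the proof of (9).

Finally, $c_s\le c_{1-s}$ for $s\le1/2$. Indeed, $S_s$ decreases with $s$, and for $\lambda\ge1$ the second derivative computed before (3) increases with $s$. So only grid points in $[1/2,1]$ are needed for $D_{\rm C}$. ∎

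### B. Uncertain means

As in [1], let each true mean lie within distance $\rho_i$ of its nominal value $m_i$, in the norm defined by $S_i^{-1}$. Let $D_s^\rho(J)$ be the smallest value of $D_s(J)$ over these means.

**Corollary 9.** *Let $S_0,S_1$ be walk-summable and $\varepsilon,\eta\in(0,1)$. In time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$, we can find a set $J$ of $O(p^2\log(2/\varepsilon))$ sensors with*

$$D_s^{(1-\varepsilon)\rho}(J)\ge(1-\varepsilon)^2\max_KD_s^\rho(K)-\eta.$$

*Proof.* Only the mean term changes. Write $\|x\|_i^2=x^\top S_ix$. By the minimax theorem, the worst-case mean term is

$$\begin{aligned}M^\rho(J)&=\max_{\operatorname{supp}x\subseteq J}\Big\{2x^\top m-x^\top S_sx-2\sum_i\rho_i\|x\|_i\Big\}\\&=\sup_{\alpha_i>0}\Big\{M_\alpha(J)-\sum_i\rho_i^2/\alpha_i\Big\}.\end{aligned}$$

Here $M_\alpha$ is the mean term for the covariance $(s+\alpha_0)S_0+(t+\alpha_1)S_1$, and we set $\alpha_i=0$ and omit its penalty when $\rho_i=0$.

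Suppose $M^\rho(K)\ge\eta$. The maximizing $x$ has $x^\top S_sx=M^\rho(K)\in[\eta,M([n])]$. So the optimal $\alpha_i^\star=\rho_i/\|x\|_i$ have polynomially bounded logarithms. A geometric grid of polynomial size then contains an $\alpha$ with $\alpha_i^\star\le\alpha_i\le\alpha_i^\star/(1-\varepsilon)$.

For each grid point, iterate Lemma 7 to get $J_\alpha$ with $M_\alpha(J_\alpha)\ge(1-\varepsilon)\max_KM_\alpha(K)$. At the grid point above,

$$M^{(1-\varepsilon)\rho}(J_\alpha)\ge M_\alpha(J_\alpha)-(1-\varepsilon)^2\sum_i\rho_i^2/\alpha_i\ge(1-\varepsilon)^2M^\rho(K).$$

Keep the $J_\alpha$ that maximizes the middle expression. Join it with a set retaining a fraction $1-\varepsilon$ of $\max_KV(K)$, obtained by iterating Lemma 5. If $M^\rho(K)<\eta$, the additive term covers the mean term. ∎

## VI. Conclusions

For two walk-summable Gaussian fields, an efficient algorithm needs only $O(p^2)$ sensors to approach the best $p$-sensor Chernoff or KL distance, and under SPCH it needs that many. The same order of sensors approaches the entire ROC envelope. Without extra sensors, the KL criterion can still be approximated, but the Chernoff criterion cannot unless P = NP.

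We have not shown that the dependence on $\varepsilon$ is optimal, or that order $p^2$ is necessary for the additive guarantee of Theorem 2. We have also not optimized the constants or tested the algorithm numerically.

## Appendix

### A. Proof of Theorem 3, part 1

We use two results of [16], Theorem 2 and Corollary 11. Under SPCH, no polynomial-time algorithm approximates Densest $p$-Subgraph within $o(p)$. Also, none approximates within $o(\sqrt k)$ the smallest number of vertices that induce at least $k$ edges.

Given an $n$-vertex graph with adjacency matrix $A$, take $m=0$, $S_0=I$ and $S_1=I+A/(4n)$. By the Neumann series, every absolute row sum of $S_1^{-1}-I$ is at most $1/3$. So $S_1^{-1}$ is diagonally dominant.

For $|\lambda-1|\le1/4$, (3) gives $(\lambda-1)^2/4\le\phi_s(\lambda)\le(\lambda-1)^2$. If $J$ induces $e(J)$ edges, then for all $s$,

$$\frac{e(J)}{64n^2}\le D_s(J)\le\frac{e(J)}{16n^2}.$$

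The same bounds hold for $4D_{\rm C}(J)$. This proves the claim for $p$ sensors.

Now suppose that an algorithm retains a constant fraction with $q(p)=o(p^2)$ sensors. Then it finds $q(p)$ vertices inducing at least $c\max_Ke(K)$ edges, for some constant $c>0$. Given $k$, consider this procedure, with parameters $p\le n$ and $0\le j\le k$:

1. Run the algorithm $j$ times, deleting the collected edges after each run.
2. Add arbitrary edges, with their endpoints, until $k$ edges have been collected.

Try all parameters and output the smallest vertex set. Let $p^\star\ge\sqrt k$ be the optimum, and fix any $N$.

If $p^\star\ge N\sqrt k$, the choice $j=0$ has ratio at most $2\sqrt k/N$. Otherwise, take $p=p^\star$. Each run reduces the number of missing edges by a factor $1-c$, so $j=O(c^{-1}\log N)$ runs leave at most $k/N$ missing. For large $k$, the output then has at most $jq(p^\star)+2k/N\le3k/N$ vertices, and the ratio is at most $3\sqrt k/N$.

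Since $N$ was arbitrary, the ratio is $o(\sqrt k)$, contradicting SPCH. ∎

### B. Proof of Theorem 3, part 2

For a covariance $I+RBB^\top$ and any nonzero $x$ supported on $J$,

$$\frac{(x^\top m)^2}{\|x\|^2+R\|B^\top x\|^2}\le M(J)=\min_z\Big\{\|m_J-(Bz)_J\|^2+\frac{\|z\|^2}R\Big\}.\tag{11}$$

We reduce from Subset Sum, with positive integers $a_1,\dots,a_k$ and target $a_0$. Put

$$\Lambda=\sum_{i=0}^ka_i,\qquad n=4k+2,\qquad p=2k+2,\qquad g=\frac{2^{-n}}{200p^2\Lambda^4},\qquad R=g^{-3}.$$

**Construction.** Take vertices $w_0,\dots,w_k$. For $1\le i\le k$, add two vertices $y_i,y_i'$, each adjacent to $w_{i-1}$ and $w_i$. Add a vertex $y_0$ adjacent to $w_k$ and $w_0$. The sensors are the $n$ edges of this bipartite graph.

Row $e$ of $B$ has entry $1$ at the $y$-endpoint of $e$ and entry $\beta_e$ at its $w$-endpoint. We set $\beta_e=1+ga_i$ on $y_iw_i$ for $i\ge1$, $\beta_e=1-ga_0$ on $y_0w_0$, and $\beta_e=1$ elsewhere. The mean $m$ equals $\mu=1/g$ on the edge $e_\star=y_0w_k$ and is zero elsewhere.

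Split the columns of $B$ by vertex type, and put

$$S_0=I+2RB_wB_w^\top,\qquad S_1=I+2RB_yB_y^\top.$$

Within each of $B_w$ and $B_y$, the columns are nonnegative with disjoint supports. So $S_0^{-1}$ and $S_1^{-1}$ have nonpositive off-diagonal entries, and both fields are attractive. We work at $s=1/2$, where $S_s=I+RBB^\top$.

**Cycles.** Every cycle through $e_\star$ has exactly $p$ edges. It corresponds to the set $Z\subseteq[k]$ of indices at which it uses $y_i$ rather than $y_i'$. Put

$$d_Z=1-(1-ga_0)\prod_{i\in Z}(1+ga_i),\qquad\text{so that}\qquad\Big|d_Z-g\Big(a_0-\sum_{i\in Z}a_i\Big)\Big|\le g^2\Lambda^2.$$

Define $x$ on the cycle by giving the value $1$ to the edge from $w_0$ to $y_1$ or $y_1'$, and solving $(B^\top x)_v=0$ successively at all $v\ne w_0$. Its entries on the cycle have modulus in $[1,2]$, and $(B^\top x)_{w_0}=d_Z$.

**Yes instances.** Some $Z$ has $|d_Z|\le g^2\Lambda^2$. By (11), its cycle has

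$$M\ge\frac{\mu^2}{4p+g\Lambda^4}\ge\frac1{5pg^2}.$$

**No instances.** Let $|J|\le p$. If $e_\star\notin J$, then $M(J)=0$. Two cases remain.

First suppose that $e_\star$ is a bridge of $J$. On the component of $y_0$ in $J\setminus\{e_\star\}$, set $z=\mu$ at $y$-vertices and $z=-\mu$ at $w$-vertices. Set $z=0$ elsewhere. Then (11) gives

$$M(J)\le p\mu^2(g^2\Lambda^2+g^3)\le2p/g.$$

Otherwise, $J$ is one of the cycles, and $|d_Z|\ge g/2$. Set $z_{w_0}=\mu x_{e_\star}/d_Z$, solve $(Bz)_e=0$ along $J\setminus\{e_\star\}$, and set $z=0$ off the cycle. Then $\|z\|_\infty\le|z_{w_0}|\le4\mu/g$. The identity $x^\top Bz=d_Zz_{w_0}$ gives $(Bz)_{e_\star}=\mu$. Hence

$$M(J)\le\frac{16p\mu^2}{g^2R}=\frac{16p}g.$$

**Conclusion.** We have $I\preceq S_i\preceq33R\,I$ and $\phi_{1/2}(\lambda)\le2|\log\lambda|$. So $V(J)\le2p\log(33R)\le p/g$ for $|J|\le p$. Concavity in $s$ gives $c_{1/2}\le D_{\rm C}\le2c_{1/2}$, where $c_{1/2}=(M+V)/8$. The optimal Chernoff distances of yes and no instances therefore differ by a factor of at least $1/(170p^2g)>2^n$. ∎

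### C. Proof of Theorem 3, part 3

This follows the standard reduction from set cover to sparse regression; compare [18]. We use the following consequence of [17]. Under ETH, for every computable $g'$, no polynomial-time algorithm distinguishes set systems with an exact cover by $k$ sets from those with no cover by $g'(k)$ sets.

Take one sensor for each set and an extra sensor $0$. Let the rows of $B$ be the indicator vectors of the sets, with the all-ones row for sensor $0$. Let $m$ be the indicator of sensor $0$, and put

$$p=k+1,\qquad R=2^{n+1}p,\qquad S_0=S_1=I+RBB^\top.$$

Then $D_s=M/2$ and $D_{\rm C}=M/8$.

Given an exact cover, take $x=1$ on sensor $0$ and $x=-1$ on the sets of the cover. Then $B^\top x=0$, and (11) gives $M\ge1/p$ on these $p$ sensors.

If no $g(p)$ sets form a cover, then the sets in any $J$ with $|J|\le g(p)$ miss some element. Taking $z$ to be the indicator of that element gives $M(J)\le1/R$. An algorithm retaining a fraction $2^{-n}$ would distinguish the two cases. ∎

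## References

[1] D. Bajović, B. Sinopoli and J. Xavier, "Sensor selection for event detection in wireless sensor networks," arXiv:1011.4910, 2010.

[2] M. Coutino, S. P. Chepuri and G. Leus, "Near-optimal sparse sensing for Gaussian detection with correlated observations," arXiv:1710.09676, 2017.

[3] S. Liu et al., "Sensor selection for estimation with correlated measurement noise," arXiv:1508.03690, 2015.

[4] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," *ICML*, 2011.

[5] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *J. Mach. Learn. Res.*, vol. 22, 2021.

[6] H. Lin, V. Mirrokni and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[7] S. Mahalanabis and D. Štefankovič, "Subset selection for Gaussian Markov random fields," arXiv:1209.5991, 2012.

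[8] J. Kelner, F. Koehler, R. Meka and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," arXiv:1905.01282, 2019.

[9] D. M. Malioutov, J. K. Johnson and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, 2006.

[10] E. G. Boman, D. Chen, O. Parekh and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra Appl.*, vol. 405, 2005.

[11] R. M. Foster, "The average impedance of an electrical network," in *Reissner Anniversary Volume*, 1949.

[12] R. Shostak, "Deciding linear inequalities by computing loop residues," *J. ACM*, vol. 28, 1981.

[13] B. Aspvall and Y. Shiloach, "A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality," *SIAM J. Comput.*, vol. 9, 1980.

[14] D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir, "Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality," *Math. Program.*, vol. 62, 1993.

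[15] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[16] P. Manurangsi, A. Rubinstein and T. Schramm, "The Strongish Planted Clique Hypothesis and its consequences," arXiv:2011.05555, 2020.

[17] V. Guruswami and P. Lin, "Parameterized inapproximability of exact cover and nearest codeword," arXiv:1905.06503, 2019.

[18] D. Foster, H. Karloff and J. Thaler, "Variable selection is hard," *COLT*, 2015.
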